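# Forward search in Path-Constrained Markov Decision Processes: tight expansion bounds for refuting nested PCTL constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-Constrained Markov Decision Processes ask for a policy that earns a high discounted reward while satisfying PCTL constraints. To prove that a reward level is out of reach, a forward search must expand part of a possibly infinite model. Let $K$ be the least number of expansions with which any error-free algorithm can do so. For constraints of nesting depth $d$, we give a search that needs $O(K(\log K)^d(\log\log K)^\alpha)$ expansions, for any $\alpha>d$. This holds on every model, for all but an arbitrarily small fixed fraction of the threshold vectors. No error-free algorithm achieves $\alpha=d$. On Markov chains, for negation-free formulas of depth $d\ge2$, the exponent of $\log K$ can be brought arbitrarily close to $d-1$. Only expansions are counted. The work between two expansions is an oracle call in general. For the first search, it is computable for stationary policies and negation-free formulas without side information.

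## 1 INTRODUCTION

Probabilistic model checking and decision-theoretic planning both face models that are too large to build. Both respond with forward search, which generates states on demand from the initial one. For deterministic shortest paths, this method has a classical justification: with a consistent heuristic, and up to ties, A* expands only states that every correct algorithm must expand [5]. The argument breaks down under uncertainty. A probability bound can be proved from many unrelated parts of the model, and a search does not know which part gives a short proof.

Teichteil-Königsbuch [15] joined the two fields in Path-Constrained MDPs (PC-MDPs), where a discounted reward is maximized under PCTL constraints. His algorithm builds the whole model, and he left forward search as an open direction. Consider an engineer who holds a safe controller for a power plant and wants a proof that no safe controller earns much more. Suppose that $K$ states would suffice, if she knew which ones. How many must she generate when she does not?

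We answer this question for all of PCTL, with arbitrary nesting and horizons, and without the transience assumption of [15]. Let $d$ be the nesting depth; the problems of [15] have $d=1$.

- **All thresholds.** One search is within a factor $\epsilon^{-d}$ of the smallest refutation of the constraints relaxed by $\epsilon$, for every $\epsilon$ at once. This order of growth is optimal (Theorems 1 and 4).
- **Most thresholds, with no relaxation.** The same search is within a factor $O((\log K)^d(\log\log K)^\alpha)$ of the smallest refutation of the given constraints, for any $\alpha>d$. No error-free algorithm achieves $\alpha=d$ (Theorems 2 and 5).
- **Validation has a smaller overhead than planning.** On Markov chains, for negation-free formulas with $d\ge2$ and most thresholds, the factor drops to $O((\log K)^{d-1+\eta})$ for any $\eta>0$ (Theorem 3).

These bounds concern expansions, not running time. They apply to negative answers, which include proofs of upper bounds on the optimal reward. Section 3 explains why positive answers admit no such bound.

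Section 2 recalls the models, and Section 3 states the problem and discusses earlier work. Section 4 gives the algorithms, Section 5 the lower bounds, and Section 6 some open questions.

## 2 EXISTING APPROACHES TO SPECIFYING AND EXPLORING PROBABILISTIC SYSTEMS

### 2.1 Markov Decision Processes with PCTL constraints

A *model* $M$ has a countable set $S$ of states and an initial state $s_0$. Each state has Boolean predicates and a finite nonempty set of actions. Each action has a reward $R(s,a)$ and a finitely supported successor distribution $T(s,a,\cdot)$. The discount factor $\gamma\in(0,1)$ is fixed. Rewards are scaled into $[0,1-\gamma]$, so discounted returns lie in $[0,1]$. A *Markov chain* is a model with one action per state.

Policies are randomized. We fix one of two classes throughout: stationary policies, as in [15], or all history-dependent policies. Every theorem holds for both.

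We write PCTL [11] with negations pushed to the predicates, and add a reward operator:

$$\varphi::=\texttt{true}\mid\texttt{false}\mid f\mid\neg f\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathsf V_{\rhd p}\mid\mathsf P_{\rhd p}[\chi],\qquad \chi::=\mathsf X\varphi\mid\varphi\,\mathsf U^{\le H}\varphi\mid\varphi\,\mathsf R^{\le H}\varphi .$$

Here $\rhd\in\{\ge,>\}$ and $H\in\mathbb N\cup\{\infty\}$. The connectives $\mathsf X$ and $\mathsf U$ are *next* and *until*, and *release* $\mathsf R$ is the dual of until. We write $\mathsf G\varphi$ ("always $\varphi$") for $\texttt{false}\,\mathsf R^{\le\infty}\varphi$. The formulas $f$ and $\neg f$ are *literals*.

The occurrences of $\mathsf P$ and $\mathsf V$ are the *operators*. Given a policy and a history, the *value* of $\mathsf P_{\rhd p}[\chi]$ is the conditional probability that $\chi$ holds from now on. The value of $\mathsf V_{\rhd p}$ is the conditional expected discounted return from now on. An operator is true when its value is $\rhd\,p$. A policy *satisfies* a formula if the formula is true at time 0.

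We fix a formula $\varphi$ with $n\ge1$ operators. Its *depth* $d$ is the largest number of operators nested in one another. We write $\varphi(p)$ for the formula with threshold vector $p\in\mathbb R^n$, and $p-\epsilon$ for $p$ with $\epsilon$ subtracted from each coordinate. All connectives are monotone, so $\varphi(p)$ implies $\varphi(p')$ whenever $p'\le p$.

In a PC-MDP, the question whether a safe policy earns $v$ is the conjunction of $\mathsf V_{\ge v}$ with the constraints. A constraint bounding the probability of $f\,\mathsf U\,g$ from above by $p$ is written $\mathsf P_{\ge1-p}[\neg f\,\mathsf R\,\neg g]$.

### 2.2 Forward search

States may carry *tags*, such as heuristic estimates. A search initially knows $s_0$ and its tag. *Expanding* a known state reveals its predicates, actions, rewards and transition probabilities, together with the names and tags of its successors. A finite set $C$ is *explorable* if its states can be expanded in some order. Its *fringe* is the set of states that are then known but unexpanded.

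The search may rely on a *promise*. This is a condition that every state satisfies, and that involves only the state's tag, its predicates and, for each action, the reward and the distribution of the next tag. Models that keep the promise are *legal*. Three examples are:

- the empty promise;
- "there is one action per state";
- "the tag is a consistent heuristic $h\in[0,1]$", that is, $h(s)\ge R(s,a)+\gamma\sum_{s'}T(s,a,s')h(s')$.

## 3 A NEW BENCHMARK: THE SMALLEST REFUTATION

### 3.1 A new search problem

Fix a promise and a legal model $M$. A *completion* of an explorable set $C$ is a legal model that has the same initial information as $M$ and gives the same answers when $C$ is expanded.

**Definition (refutation).** An explorable set *refutes* $\varphi(p)$ if none of its completions has a policy satisfying $\varphi(p)$. Let $K(p)$ be the least size of such a set, or $\infty$ if there is none.

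An algorithm is *sound* if, whatever its random choices, it never rejects a legal model in which some policy satisfies $\varphi(p)$. When a sound algorithm rejects, its expanded set refutes $\varphi(p)$, because it would behave identically on every completion. Conversely, an algorithm can expand a prescribed refuting set and reject if it sees the answers of $M$. Thus $K(p)$ is exactly the best cost of a sound algorithm on $M$, including algorithms designed for this one instance.

No search can approach the analogous benchmark for positive answers. In a binary decision tree of height $k$ with one goal leaf, $k+1$ well-chosen expansions exhibit a policy that reaches the goal. Finding it takes $\Omega(2^k)$ expansions in the worst case. This is the same obstacle that leads to excluding ties in the analysis of A*.

### 3.2 Relations to other efficiency guarantees

The closest results are deterministic: the optimality of A* [5], and the factor 2 for the necessary expansions of bidirectional search, obtained through vertex covers in [4].

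Probabilistic forward search includes LAO* [10], bounded RTDP [14] and its use in verification [3], lazy model checking [16], and i-dual for cost constraints [17]. These works do not compare the number of expansions with the smallest proof. Křetínský and Meggendorfer [12] study *cores*, which are sets that every policy rarely leaves. They show that minimizing a core is NP-complete and give a sampling algorithm with no size guarantee. We know of no published competitive bound for forward search under PCTL constraints.

Several of our tools are borrowed. Directing exploration by transition probabilities is the idea behind [3, 12, 14]. The credit argument is the primal-dual method for covering problems [1]. Relaxed thresholds appear in robust PCTL model checking [6], and optimistic evaluation in three-valued model checking [7]. Trading a relaxation for a small set of exceptional parameters is Young's loose competitiveness [18]. Section 4.4 uses the martingale form of the Fefferman–Stein inequality [8], and an idea from nested simulation [9]: spend more effort near the threshold.

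## 4 REFUTING PATH CONSTRAINTS BY FORWARD SEARCH

We repeatedly use Doob's maximal inequality: if $(\mu_t)$ is a nonnegative martingale and $\lambda>0$, then $\Pr(\exists u\ge t:\mu_u\ge\lambda\mid\mathcal F_t)\le\mu_t/\lambda$.

### 4.1 Stability of nested formulas

Two runs, each with its own model and policy, are *coupled* if they are adapted to a common filtration $(\mathcal F_t)$ and, given $\mathcal F_t$, the future of each has the law prescribed by its own model, policy and history. The second run *dominates the first before* a stopping time $\rho$ if two conditions hold at each time $t<\rho$:

- every literal of $\varphi$ that is true in the first run is true in the second;
- the reward of the second run is at least that of the first.

**Lemma 1.** *Suppose that the second of two coupled runs dominates the first before $\rho$. Let $\mu_t=\Pr(\rho<\infty\mid\mathcal F_t)$ and $0<\epsilon\le1$. Evaluate the first run with thresholds $p$ and the second with $p-\epsilon$. Almost surely, at each time $t$:*

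*(a) the value in the second run of an operator of depth at most $k$ is at least its value in the first, minus $\mu_t/\epsilon^{k-1}$;*

*(b) if $\mu_t<\epsilon^k$, every subformula of depth at most $k$ that is true in the first run is true in the second.*

*Proof.* We use induction on $k$. If $\mu_t<1$ then $t<\rho$, which gives (b) for $k=0$.

Let $k\ge1$. By Doob's inequality, outside an event of conditional probability at most $\mu_t/\epsilon^{k-1}$, we have $\mu_u<\epsilon^{k-1}$ for all $u\ge t$. In that case $\rho=\infty$, so the second return is at least the first. Also, by (b) for $k-1$, the arguments of the operator's path formula are true in the second run at every time $u\ge t$ at which they are true in the first. So the path formula holds in the second run if it holds in the first. Returns and indicators lie in $[0,1]$, and taking conditional expectations proves (a).

If $\mu_t<\epsilon^k$, the loss in (a) is less than $\epsilon$, so true operators remain true. So do true literals, and hence true conjunctions and disjunctions. This proves (b). □

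If $\rho=\infty$ almost surely and both runs use the same thresholds, the same induction shows that no value or truth value decreases. We call this *monotonicity*.

Let $\pi$ be a policy of a completion of $C$. For a fringe state $s$, let $w(s)$ be the probability under $\pi$ that $s$ is the first state visited outside $C$. We call $w$ the *exit distribution*; its total mass may be less than 1. We write $w(D)$ for its mass on a set $D$.

**Proposition 1.** *Suppose that $\pi$ satisfies $\varphi(p)$ in a completion $M'$ of $C$, and that $D$ refutes $\varphi(p-\epsilon)$, with $0<\epsilon\le1$. Then $w(D)\ge\epsilon^d$.*

*Proof.* Let $F$ be the fringe of $C$. Form the disjoint union of $M$ and a fresh copy of $M'$, with the original $s_0$ as initial state. Give each state of $F\setminus D$ the predicates, actions, rewards and transitions that it has in $M'$, with its successors taken in the copy. Call the result $M''$.

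Fringe states have the same tags in $M$ and $M'$. Each state of $M''$ therefore keeps the promise, because the corresponding state of $M$ or $M'$ does. The answers to expansions of $D$ are unchanged. Hence $M''$ is a completion of $D$.

Let $\rho$ be the first exit time from $C$ if the exit state lies in $D$, and $\infty$ otherwise. Let $\pi''$ follow $\pi$ before $\rho$, reading copies as their originals. If $\pi$ is stationary, we can take $\pi''$ stationary: use $\pi$ on $C$, on $F\setminus D$ and on the copy, and any fixed actions elsewhere.

Couple the runs of $(M',\pi)$ and $(M'',\pi'')$ so that they agree, up to copying, until $\rho$, and are independent afterwards. Then $\mu_0=w(D)$. If $w(D)<\epsilon^d$, Lemma 1(b) shows that $\pi''$ satisfies $\varphi(p-\epsilon)$ in $M''$. This contradicts the assumption on $D$. □

### 4.2 Exit-Credit Search

Proposition 1 provides one distribution that puts mass on every refutation of the relaxed formula. We exploit it as follows.

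Each state has a *credit*, initially 0. Given nonnegative rates $w$ on the fringe, not all zero, a *credit step* raises the credits in proportion to $w$ until some state of positive rate has credit 1. It then expands one such state, with ties broken by a fixed order on names. The raise may be zero.

**Lemma 2.** *If a finite set $D$ carries at least a fraction $\xi>0$ of the total rate in each of the first $N$ credit steps, then $N\le|D|/\xi$.*

*Proof.* Every expanded state has credit 1, so the total credit is at least $N$. At least a fraction $\xi$ of it lies on $D$, and no credit exceeds 1. □

**Algorithm 1: Exit-Credit Search (`ECS`), with tolerance $\theta\ge0$**

1. $C\leftarrow\emptyset$; set all credits to 0;
2. **repeat**
3. $\quad$ **if** $C$ refutes $\varphi(p)$ **then reject**;
4. $\quad$ choose a completion of $C$ and a policy $\pi$ that satisfies $\varphi(p)$ in it;
5. $\quad$ $w\leftarrow$ the exit distribution of $\pi$;
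6. $\quad$ **if** $\sum_sw(s)\le\theta$ **then return** $\pi$;
7. $\quad$ make a credit step with rates $w$, and add the expanded state to $C$.

**Theorem 1.** *For any promise, `ECS` is sound. On every legal model, for every $0<\epsilon\le1$ with $\epsilon^d>\theta$:*

*(i) If $K(p-\epsilon)<\infty$, it rejects after at most $\epsilon^{-d}K(p-\epsilon)$ expansions.*

*(ii) If it returns $\pi$, every policy that follows $\pi$ until leaving $C$ satisfies $\varphi(p-\epsilon)$ in $M$. If $\theta=0$, such a policy satisfies $\varphi(p)$.*

*(iii) If every policy leaves a finite set $D$ with probability at most $\theta/2$, it stops after at most $2|D|$ expansions.*

*Proof.* Soundness follows from Line 3.

(i) Let $D$ be a smallest refutation of $\varphi(p-\epsilon)$. Until the algorithm rejects, Proposition 1 gives $w(D)\ge\epsilon^d>\theta$. So Line 6 does not return, and Lemma 2 applies with $\xi=\epsilon^d$.

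(ii) Couple the runs in the chosen completion and in $M$ so that they agree until the exit time $\rho$ from $C$. Then $\mu_0\le\theta<\epsilon^d$, and Lemma 1(b) applies. If $\theta=0$, the runs agree forever almost surely.

(iii) The mass of $w$ outside $D$ is at most $\theta/2$, while its total mass in Line 7 exceeds $\theta$. Lemma 2 applies with $\xi=1/2$. □

**Implementing Lines 3 and 4.** In general these lines are an oracle call, since PCTL synthesis is undecidable for history-dependent policies [2].

Suppose, however, that $\varphi$ is negation-free and that the promise is empty or only says that $M$ is a Markov chain. Let $M_C$ be the completion in which every state outside $C$ is absorbing, satisfies all predicates and pays $1-\gamma$. By monotonicity, $C$ refutes $\varphi(p)$ exactly when no policy satisfies $\varphi(p)$ in $M_C$, whose reachable part is finite. For stationary policies and rational data, this is decidable in the first-order theory of the reals [13], with the reward adding only its Bellman equations. For a Markov chain it is ordinary model checking.

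A negated predicate can always be treated as a fresh predicate. The comparison is then with algorithms that also ignore the link between the two.

### 4.3 Removing the relaxation

We now compare `ECS` with $K(p)$ itself. Write $\Lambda(K)=\log_2(K+4)$.

**Lemma 3.** *For $j\ge0$ and $0<\epsilon\le1$, the set $B_j(\epsilon)=\{p\in[0,1]^n:K(p)\le2^j<K(p-\epsilon)\}$ has volume at most $n\epsilon$.*

*Proof.* The set $U=\{p\in\mathbb R^n:K(p)\le2^j\}$ is upward closed, hence Lebesgue measurable. Let $I=[0,1]^n$. Since $p-\epsilon\in U$ implies $p\in U$,

$$\operatorname{vol}B_j(\epsilon)=\operatorname{vol}(U\cap I)-\operatorname{vol}(U\cap(I-\epsilon))\le\operatorname{vol}(I\setminus(I-\epsilon))\le n\epsilon.\qquad\square$$

**Theorem 2.** *Let $\alpha>d$ and $0<\beta<1$. For any promise and any legal model, the following holds for all $p\in[0,1]^n$ outside a set of volume at most $\beta$. If $K=K(p)$ is finite, then `ECS` with $\theta=0$ rejects after at most*

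$$\kappa\,(n/\beta)^d\,K\,\Lambda(K)^d\,(\log_2\Lambda(K))^\alpha$$

*expansions, where $\kappa$ depends only on $\alpha$ and $d$.*

*Proof.* Since $\alpha/d>1$, we can choose numbers $\epsilon_j$, for $j\ge0$, proportional to $1/\big((j+2)\log_2^{\alpha/d}(j+2)\big)$ and with sum $\beta/n$. By Lemma 3, the union of the sets $B_j(\epsilon_j)$ has volume at most $\beta$.

Take $p$ outside this union. If $K=0$, the algorithm rejects at once. Otherwise let $j=\lceil\log_2K\rceil$. Then $K(p-\epsilon_j)\le2^j\le2K$, and Theorem 1(i) bounds the number of expansions by $2K\epsilon_j^{-d}$. Finally, $j+2\le3\Lambda(K)$. □

The algorithm knows none of $K$, $\alpha$ and $\beta$. For the PC-MDPs of [15], the overhead is $O((n/\beta)\log K\,(\log\log K)^2)$, whatever the discount factor, horizons, branching and size of the model. The exceptional set depends on the model and may contain any particular threshold vector. Theorem 1 still applies to such vectors.

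### 4.4 A smaller overhead for Markov chains

On a Markov chain, the expansion order of `ECS` depends on neither $\varphi$ nor $p$. A search that uses the thresholds can save almost a full level of nesting.

In this subsection, $\varphi$ is negation-free and the only promise is that $M$ is a Markov chain. Take one run of $M$, with its natural filtration, and let $\tau_C$ be its first time outside $C$. Freezing it at $\tau_C$ gives a run of $M_C$, and all these runs are coupled. We use two facts.

- If $C\subseteq C'$, the run of $M_C$ always dominates that of $M_{C'}$.
- For any $C$ and $D$, the run of $M_D$ dominates that of $M_C$ before $\rho$, where $\rho=\tau_C$ if $\tau_C<\tau_D$ and $\rho=\infty$ otherwise.

So Lemma 1 applies with $\mu_t=\Pr(\tau_C<\tau_D\mid\mathcal F_t)$. Write $\mu^*(C,D)=\sup_t\mu_t$. The next lemma concentrates the search on a chosen set of runs.

**Lemma 4.** *Let $C$ be explorable, let $A$ be an event determined by the run of $M_C$, and let $N\ge1$. With at most $N$ further expansions, a search can reach a set $C'\supseteq C$ such that, for all finite $D$, all $\lambda>0$ and all $0<\epsilon\le1$,*

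$$\Pr\big(A\cap\{\mu^*(C',D)>\lambda\}\big)\le\big(\epsilon+\Pr(A)\ln(1/\epsilon)\big)\frac{|D|}{N\lambda}.$$

*If $A$ is the sure event, then also $\Pr(\tau_{C'}<\tau_D)\le|D|/N$.*

*Proof.* Let $a_t=\Pr(A\mid\mathcal F_t)$ and $W=\sup_ta_t$. Doob's inequality gives $\Pr(W>y)\le\Pr(A)/y$. Integrating over $y\in[0,1]$ gives $E[W]\le\epsilon+\Pr(A)\ln(1/\epsilon)$.

Reset the credits and make $N$ credit steps with rates

$$w(s)=E\big[W\cdot\mathbf 1(s\text{ is the first state outside the current set})\big],$$

stopping early if all rates vanish. These rates depend only on revealed data, since $W$ is determined by the run of $M_C$.

Let $G=\{\tau_{C'}<\tau_D\}$ and $q=E[W\mathbf 1_G]$. On $G$, the run leaves every intermediate set at a state of $D$. So at each step $w(D)\ge q$, while the total rate is at most $E[W]$. If the search stopped early, then $q=0$. Otherwise Lemma 2 applies whenever $q>0$. In all cases $q\le E[W]\,|D|/N$. Taking $W=1$ proves the last claim.

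Let $\sigma$ be the first time at which $\mu_t=\Pr(G\mid\mathcal F_t)$ exceeds $\lambda$. Then

$$\lambda\Pr(A\cap\{\sigma<\infty\})=\lambda E[a_\sigma\mathbf 1_{\sigma<\infty}]\le E[a_\sigma\mu_\sigma\mathbf 1_{\sigma<\infty}]=E[a_\sigma\mathbf 1_G\mathbf 1_{\sigma<\infty}]\le q.\qquad\square$$

**Theorem 3.** *Let $\varphi$ be negation-free, of depth $d\ge2$, and let $\eta>0$ and $0<\beta<1$. Under the sole promise that the model is a Markov chain, there is a sound algorithm with the following property. On every chain, for all $p\in[0,1]^n$ outside a set of volume at most $\beta$, if $K=K(p)$ is finite then it rejects after $O(K\Lambda(K)^{d-1+\eta})$ expansions. The constant depends only on $n$, $d$, $\eta$ and $\beta$.*

*Proof.* The algorithm rejects at once if $\emptyset$ refutes $\varphi(p)$. Otherwise it runs phases $j=1,2,\dots$. Integers $L\ge1$ and $B\ge2$ will be fixed at the end. Phase $j$ uses

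$$b=\big\lceil Bj^{(1+1/L)/L}\big\rceil,\qquad\delta_l=b^{-l},\qquad\epsilon=\delta_L,\qquad N=\big\lceil2^jb\,(1+\ln(1/\epsilon))\,\epsilon^{1-d}\big\rceil.$$

For an outermost operator $o$, let $Y_o(C,p)$ be its value at time 0 in $M_C$. We will build a set $C_o$, with at most $LN$ expansions, and a number $\Delta_o\ge0$ such that

$$Y_o(D,p-\epsilon)\ge Y_o(C_o,p)-\Delta_o\quad\text{whenever }|D|\le2^j.\tag{1}$$

Both $C_o$ and $\Delta_o$ will depend only on thresholds strictly inside $o$, and will satisfy

$$\int_{[0,1]^n}\Delta_o\,dp\le2^{n+L+1}\epsilon.\tag{2}$$

If $o$ has depth 1, apply Lemma 4 to $\emptyset$ and the sure event. By Lemma 1(a), we may take $\Delta_o=2^j/N\le\epsilon$.

*Construction for depth at least 2.* Call an operator a *child* of $o$ if it is outermost in an argument of $o$. Write the thresholds of the children as $u+x(1,\dots,1)$, where the first coordinate of $u$ is 0. Discarding a null set, assume $x\in[0,1)$. Hold $u$ and all deeper thresholds fixed, and let $x_l=\lfloor b^lx\rfloor/b^l$.

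For a set $C$, define the random variable $Z(C)\in[-\infty,\infty]$ as the supremum of the reals $x'$ for which the path formula of $o$ holds on the run of $M_C$, when the children have thresholds $u+x'(1,\dots,1)$. By monotonicity, $Z(C)$ cannot increase as $C$ grows.

Start with $C_0=\emptyset$ and the sure event $A_0$. For $l=1,\dots,L$, obtain $C_l$ by applying Lemma 4 to $C_{l-1}$ and $A_{l-1}$, and put

$$A_l=A_{l-1}\cap\{x_l\le Z(C_l)<x_l+2\delta_l\}.$$

Set $C_o=C_L$ and

$$\Delta_o=\Pr(A_L)+\sum_{l=1}^L\big(\epsilon+\Pr(A_{l-1})\ln(1/\epsilon)\big)\frac{2^j}{N\delta_l\epsilon^{d-2}}.$$

*Proof of (1).* Consider a run on which the path formula holds in $M_{C_L}$ with thresholds $p$, but fails in $M_D$ with thresholds $p-\epsilon$. Then $Z(C_l)\ge x\ge x_l$ for all $l$. Suppose the run is not in $A_L$, and take the first $l$ for which it is not in $A_l$. Then $Z(C_l)\ge x_l+2\delta_l>x+\delta_l$. So the path formula still holds in $M_{C_l}$ after the children's thresholds are raised by $\delta_l$.

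Suppose also that $\mu^*(C_l,D)\le\delta_l\epsilon^{d-2}$. This bound is less than 1, so true literals remain true in $M_D$. The children have depth at most $d-1$, so by Lemma 1(a) their values drop by at most $\delta_l$ at every time. The path formula would then hold in $M_D$, a contradiction.

Almost every such run therefore lies in $A_L$ or in one of the events $A_{l-1}\cap\{\mu^*(C_l,D)>\delta_l\epsilon^{d-2}\}$. Lemma 4 now gives (1).

*Proof of (2).* The event $A_{l-1}$ and the set $C_l$ depend on $x$ only through $x_{l-1}$. Given $x_{l-1}$, a run of $A_{l-1}$ belongs to $A_l$ for at most two of the $b$ possible values of $x_l$. By induction, $\int_0^1\Pr(A_l)\,dx\le2^l\delta_l$. Hence

$$\int_0^1\Delta_o\,dx\le2^L\epsilon+\frac{2^j}{N\epsilon^{d-2}}\sum_{l=1}^L\big(1+2^{l-1}b\ln(1/\epsilon)\big)\le2^{L+1}\epsilon.$$

The change of variables to $(x,u)$ preserves volume, and the coordinates of $u$ lie in $[-1,1]$. Integrating over the remaining variables gives (2).

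*End of the phase.* Let $C$ consist of $s_0$ and all the sets $C_o$. The algorithm rejects if $C$ refutes $\varphi(p)$, so it is sound.

Suppose that $K(p)\le2^j$ and $p\notin B_j(\epsilon)$, but that it does not reject. Some $D$ with $|D|\le2^j$ refutes $\varphi(p-\epsilon)$. Thus $\varphi(p)$ is true in $M_C$, while $\varphi(p-\epsilon)$ is false in $M_D$. Predicates true at $s_0$ in $M_C$ are true there in $M_D$. So some outermost operator $o$ is true in $M_C$, hence in $M_{C_o}$, and false in $M_D$. By (1), its threshold satisfies

$$Y_o(C_o,p)-\Delta_o\le p_o\le Y_o(C_o,p).$$

Neither end of this interval depends on $p_o$. By (2) and Lemma 3, the vectors with $K(p)\le2^j$ for which phase $j$ fails have volume at most $n(1+2^{n+L+1})\epsilon$.

*Choice of constants.* Phases 1 to $j$ make $O\big(2^jj^{(1+1/L)(d-1+1/L)}\log(j+1)\big)$ expansions. Choose $L$ so that the exponent of $j$ is less than $d-1+\eta$. In phase $j$ we have $\epsilon\le B^{-L}j^{-1-1/L}$, so for large $B$ the exceptional volumes sum to at most $\beta$. Every other $p$ with finite $K$ is rejected by phase $\max(1,\lceil\log_2K\rceil)$. □

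On a Markov chain, proving a PCTL formula amounts to refuting its negation. Theorem 3 therefore also covers proofs of negation-free formulas without reward operators, by taking the negated predicates as the basic ones.

## 5 LOWER BOUNDS

Both lower bounds use the empty promise, no rewards, and the negation-free formula $\varphi_d=\psi_1$, where

$$\psi_d=\mathsf P_{\ge p_d}[\mathsf G\,\texttt{ok}],\qquad\psi_l=\mathsf P_{\ge p_l}[\mathsf X\,\psi_{l+1}]\quad(l<d).$$

The predicate `ok` holds everywhere except in one absorbing state $\bot$. For positive thresholds, every $\psi_l$ is false at $\bot$. A *corridor* is a sequence of states joined by deterministic transitions. State names give only the corridor and the position in it, so a search learns where a corridor leads only by expanding all of it.

**Theorem 4.** *Let $0<\epsilon<1$, $b=\lceil1/\epsilon\rceil-1$ and $p=(1,\dots,1)$. Suppose that a sound algorithm rejects $\varphi_d(p)$ within $\Gamma K(p-\epsilon)$ expansions on every finite Markov chain for which this number is finite. Then $\Gamma\ge b^d$ if the algorithm is deterministic. If it is randomized and the bound holds in expectation, then $\Gamma\ge b^d/2$.*

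*Proof.* Take a complete $b$-ary tree of height $d$ with uniform transitions. Each leaf begins a corridor of $\ell$ states. One hidden corridor leads to $\bot$, and the others lead to an absorbing `ok` state.

Expand the inner nodes, $\bot$ and the hidden corridor. Working upward from that corridor, each $\psi_l$ has value at most $1-1/b<1-\epsilon$ at the corresponding ancestor. So $K(p-\epsilon)\le\ell+db^d+1$.

The chain in which all corridors are safe satisfies $\varphi_d(p)$. A sound algorithm therefore cannot reject before finishing the hidden corridor, and until then it behaves as on the safe chain. Hiding the corridor that it finishes last, or never, forces at least $b^d\ell$ expansions. A uniformly random choice forces at least $b^d\ell/2$ on average. Let $\ell\to\infty$. □

This example is hard only near one threshold vector. The next construction makes a single model hard for nearly all of them. It gives the controller one action for each small cell of the threshold space.

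**Theorem 5.** *Let $d\ge1$, $\Gamma>0$ and $0<\beta<1$. Take any sound algorithm for $\varphi_d$, which may be randomized and may depend on $p$. There is a finite MDP with $K(p)<\infty$ for all $p\in(0,1]^d$ and with the following property. With probability at least $1-\beta$, over a uniform $p$ and the algorithm's choices, the algorithm does not reject within*

$$\Gamma\,K\,\Lambda(K)^d\,(\log_2\Lambda(K))^d$$

*expansions, where $K=K(p)$.*

*Proof.* Write $|v|$ for the sum of the coordinates of a vector $v$. We will choose a large $B$, depending on $d$, $\Gamma$ and $\beta$, and then a large $j_0$.

*Scales.* For $j\ge j_0$, let $b_j=\lceil Bj\ln j\rceil$ and $\delta_j=1/b_j$. Put $t_{j_0}=d$ and $t_{j+1}=t_j-\delta_j$. Let $J$ be the last index with $t_J>0$. Comparison with $\int dx/(2Bx\ln x)$ gives $J\le j_0^{\exp(2Bd)}$. A vector $p\in(0,1]^d$ has *scale* $j$ if $t_{j+1}<|p|\le t_j$.

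*The model.* The initial state has an action $(j,c)$ for each vector $c$ obtained by rounding a vector of scale $j$ up, coordinate by coordinate, to multiples of $\delta_j$. Every other state has one action.

Each action $(j,c)$ has its own tree, with node levels $1,\dots,d$. Level 1 is the initial state under that action. A node of level $l$ moves to each of its $m_l=c_lb_j$ children with probability $\delta_j$, and to $\bot$ with probability $1-c_l$. The children of level-$d$ nodes begin corridors that lead to $\bot$. These corridors have addresses $y\in\prod_l\{0,\dots,m_l-1\}$.

For each action, independently draw a uniform address $z$. The corridor $y$ has *ranks* $r_l=(y_l-z_l)\bmod m_l$ and length $4^j2^{|r|}$.

The total number of tree nodes is polynomial in $j_0$ for fixed $B$ and $d$. For large $j_0$, it is less than $4^{j_0}$.

*A short refutation.* Let $p$ have scale $j$. The value of $\psi_1$ under a policy is an average of its values under the actions. It suffices to make each of these less than $p_1$ in every completion.

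Expand $\bot$ and all tree nodes. This settles every action $(i,c)$ with $c_l<p_l$ for some $l$. Indeed, the value of $\psi_l$ is at most $c_l$ at its level-$l$ nodes, and the values at the levels above are then 0.

For an action $(i,c)$ with $c\ge p$, expand the corridors with $r_l\le(c_l-p_l)b_i$ for all $l$. Since $p_l>0$, this inequality selects $\lfloor(c_l-p_l)b_i\rfloor+1$ children at level $l$, whose total probability exceeds $c_l-p_l$. By induction from level $d$ upward, $\psi_l$ has value less than $p_l$ at each level-$l$ ancestor of these corridors. This settles the action.

To count these corridors, note that $\delta_i$ is nonincreasing in $i$. Hence $t_i-t_{j+1}\le(j-i+1)\delta_i$, both for $i\le j$ and for $i>j$. Since $|c|<t_i+d\delta_i$ and $|p|>t_{j+1}$,

$$0\le(|c|-|p|)\,b_i<k,\qquad\text{where }k=j-i+d+1.$$

So $k\ge1$, and at most $k^d$ actions $(i,c)$ satisfy $c\ge p$. Each needs at most $k^d$ corridors, of length at most $4^i2^k$. Therefore

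$$K(p)\le4^{j_0}+4^{j+d+1}\sum_{k\ge1}k^{2d}2^{-k}\le\kappa_1\,4^j,\tag{3}$$

where $\kappa_1$ depends only on $d$.

*The cost of finding one.* Let $\nu=\beta/(d+1)$. Fix $p$ of scale $j$ with all coordinates at least $\nu$, and let $(j,c)$ be the action obtained by rounding $p$. Fix the algorithm's random choices and the addresses drawn for all other actions.

Let $M^\circ$ be the model in which the corridors of $(j,c)$ are infinite. Since $c\ge p$, this action satisfies $\varphi_d(p)$ in $M^\circ$, so the algorithm never rejects $M^\circ$. Put

$$Q=\nu\,4^j(\nu b_j/2)^d.$$

Let $e_y$ be the number of states of corridor $y$ among the first $\lfloor Q\rfloor$ expansions on $M^\circ$. These numbers do not depend on $z$. The algorithm can reject the real model within $Q$ expansions only if some corridor $y$ has length at most $e_y$.

For each $y$, the ranks are independent and uniform, and $m_l\ge\nu b_j$. By Markov's inequality and a union bound, the probability over $z$ that such a corridor exists is at most

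$$\sum_ye_y\,E\big[4^{-j}2^{-|r|}\big]\le Q\,4^{-j}\prod_{l=1}^d\frac2{m_l}\le\nu.$$

*Conclusion.* By (3), the bound in the theorem is at most $\Gamma\kappa_2\,4^j(j\ln j)^d$, where $\kappa_2$ depends only on $d$. It is at most $Q$ once $\nu^{d+1}(B/2)^d\ge\Gamma\kappa_2$, which fixes $B$.

A uniform $p$ has a coordinate below $\nu$ with probability at most $d\nu$. So the algorithm rejects within the bound with probability at most $(d+1)\nu=\beta$, over $p$, its own choices and the addresses. Some fixed choice of the addresses gives a probability no larger than this average. □

Theorems 2 and 5 determine the optimal overhead for planning, including the critical exponent of $\log\log K$. For each $d\ge2$, Theorems 3 and 5 show that the same formula $\varphi_d$ has a strictly smaller overhead on Markov chains than on MDPs.

## 6 CONCLUSION AND PERSPECTIVES

For most thresholds, a forward search can refute nested PCTL constraints while expanding only polylogarithmically more states than the smallest proof. The overhead is governed by the nesting depth, and not by the discount factor, the horizons or the size of the model. For negation-free nested formulas, the presence of choices provably raises it.

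Three questions remain open. We do not know whether $d-1$ is the best exponent for Markov chains. We have counted only expansions and have run no experiments, so a practical `ECS` would need an efficient incremental solver for Line 4. Finally, our benchmark excludes statistical algorithms that may err, and it would be useful to know what overhead is possible against them.
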